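# On the Capacity of Convex Data Detection in Large MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardware-friendly multiple-input multiple-output (MIMO) detectors often replace the true signal prior by a convex surrogate. We study the largest information rate they can deliver when the code and the surrogate are optimized jointly. We assume real i.i.d. Gaussian channels, the large-system limit, and a decoder that sees only the detector output. We treat two classes of detectors. The first is least squares with any tuned convex penalty of subexponential dynamic range. The second is approximate message passing (AMP), described by its state evolution, with any nonexpansive denoisers; this includes all log-concave priors.

For both classes, the gain over linear MMSE detection with an optimized number of streams is at most 4.35 dB, and the gain in rate vanishes as the signal-to-noise ratio $S$ grows. With at least as many transmit as receive antennas, the capacity of both classes is $\frac12(\log S-\log\log S-1)+o(1)$ nats per receive antenna, so their gap to the Shannon capacity is unbounded. In the same systems, AMP with denoisers of slope $1+\varepsilon$, $\varepsilon\le 1/e$, has capacity $\frac12\log S-\frac12\log\log\min\{S,1/\varepsilon\}$ up to an absolute constant for $S\ge e$.

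## I. Introduction

A MIMO receiver must infer a transmit vector $x\in\mathbb R^N$ from
$$y=Hx+n .$$
Throughout, $H\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries, $n\sim\mathcal N(0,N_0I)$, and $x,H,n$ are independent. The transmit power, averaged over the antennas, is at most one. In the large-system limit, $N\to\infty$ and $N/M\to\beta$. The signal-to-noise ratio (SNR) is $S=\beta/N_0$.

Jeon, Maleki, and Studer [1], [2] proposed to simplify the receiver by running AMP with a deliberately mismatched prior. Their algorithm, M-LAMA, reproduces linear minimum mean-square error (MMSE) detection when the prior is Gaussian. With a hypercube prior, a limiting version reproduces the box relaxation. In their uncoded example, this version is within 1 dB of the optimum.

Both priors are log-concave, and both detectors solve convex programs. One can ask how far this approach can be taken. The transmitter may use any constellation and any code, and the receiver may use a convex penalty built for that code, such as its convex hull. Can some such pair approach the capacity of the channel?

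### A. Contributions

We show that no such pair can, within the two detector classes defined in Section II.

- We bound the rate of all codes and all detectors in these classes by an explicit function of $\beta$ and $S$ (Theorem 3).
- We determine the capacity of both classes up to $o(1)$ at high SNR, for every $\beta$. It equals the rate of linear MMSE detection with an optimized number of streams. At any SNR, the advantage over this linear scheme is at most a factor $e$ in power (Theorem 4).
- For M-LAMA with $\beta\ge1$, we trace the unbounded loss to the slope of the denoiser. Any fixed slope above one gives a bounded gap to the Shannon capacity, with scalar piecewise-linear denoisers. We find the dependence on the slope up to an absolute constant (Theorem 5).

At intermediate SNR our upper and lower bounds do not coincide. The results do not cover semidefinite relaxation, decision feedback, non-quadratic data terms, or complex-valued $H$.

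### B. Relevant prior art

The rates of linear and optimal receivers were found in [3]–[5]. Guo and Verdú [6] studied separate detection and decoding for i.i.d. inputs by the replica method. The error rate of the box relaxation is given in [7].

The closest work is that of Celentano and Montanari [8]. They bound the estimation error of permutation-invariant convex penalties from below, for a signal with a given empirical distribution. Related limits for rotationally invariant matrices appear in [9]. Here the input is any distribution on $\mathbb R^N$, chosen to suit the detector. The penalty need not have any symmetry, and the criterion is the information rate.

Without a restriction on the denoiser, AMP with matched codes attains the constrained capacity, provided that state evolution applies [10]. Unequal powers are known to help iterative cancellation [11], [12], and the construction in Theorem 5 follows that idea.

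Our proofs use the I-MMSE identity [13], which was used to bound rates under an MMSE constraint in [14]. They also use the Kac–Rice method [15], Talagrand's inequality [16], and the idea of comparing informations through a coupling [17]. Approximate Gaussianity of debiased convex estimators is well known [18]. Lemma 2 supplies the form of it that we need.

### C. Notation

Logarithms are natural, and rates are in nats per receive antenna. We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\varphi_\gamma$ for the density of $\mathcal N(0,\gamma^2I)$. The vector $G$ is standard Gaussian and independent of the signal. A map is *nonexpansive* if it is 1-Lipschitz. An example is $\operatorname{prox}_f(z)=\arg\min_u\{\frac12|z-u|^2+f(u)\}$ for proper closed convex $f$.

## II. Information Rates of Mismatched Detectors

### A. Convex detectors

**Definition 1.** A *convex detector of size* $R\ge N$ consists of a list of at most $R$ proper closed convex penalties $f_j$ on $\mathbb R^N$ and a measurable tuning rule $j=j(y,H)$. Each penalty is $(1/R)$-strongly convex and equals $+\infty$ for $|u|>R$. The detector outputs $j$ together with
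$$\hat u=\arg\min_u\ \tfrac12|y-Hu|^2+f_j(u),\qquad v=H^{\mathsf T}(y-H\hat u).\tag{1}$$
We define $C_{\rm cvx}(\beta,S)$ as the supremum of $\limsup \frac1M I(x;j,\hat u,v)$ over all sequences of input distributions with $|x|^2\le N$ and all sequences of detectors with $\log R=o(N)$.

The penalties may depend on the input distribution and need not be efficiently computable. The size condition is mild. For example, any bounded convex constraint of polynomial radius qualifies once a ridge term of weight $e^{-\sqrt N}$ is added to break ties. The output $v$ lets the decoder form soft decisions $\hat u+cv$.

The decoder is not given $H$. Otherwise it could invert a linear detector and solve the original detection problem itself. If $H$ is redrawn at every channel use, the map from $x$ to the output is a memoryless channel. Thus $C_{\rm cvx}$ accounts for coding across both antennas and time.

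### B. M-LAMA with slope-limited denoisers

Let $x$ consist of independent copies of a block $X\in\mathbb R^d$ with $\mathbb E|X|^2\le d$. Let M-LAMA apply a Lipschitz denoiser $\eta_t:\mathbb R^d\to\mathbb R^d$ to every block in iteration $t$. In the large-system limit, its output decouples into the channels $X\mapsto X+\sigma_tG$ [1], [19]. The variances obey the state evolution (SE)
$$\sigma_{t+1}^2=N_0+\beta\Psi_t,\qquad \Psi_t=\tfrac1d\,\mathbb E|\eta_t(X+\sigma_tG)-X|^2,\tag{2}$$
which starts from $\Psi_0=\frac1d\mathbb E|X-\mathbb EX|^2$.

**Definition 2.** $C_L(\beta,S)$ is the supremum of $\frac\beta d I(X;X+\sigma_tG)$ over $d$, $X$, $t$, and all sequences of $L$-Lipschitz denoisers in (2).

The posterior mean under a log-concave prior with variance parameter $\tau$ has Jacobian equal to the posterior covariance divided by $\tau$. This is at most $I$ by the Brascamp–Lieb inequality [20]. Hence $C_1$ covers all log-concave mismatched priors with any tuning schedule, and also their limits, such as the clipping function of [1].

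### C. Linear and optimal receivers

For $0<k\le\beta$, let $s_k>0$ solve
$$\frac{ks_k}{S}+\frac{ks_k}{1+s_k}=1 .\tag{3}$$
Suppose that $kM$ antennas send uncorrelated zero-mean symbols of power $P=\beta/k$. Then the linear MMSE error per active antenna converges to $P/(1+s_k)$ [3], [4]. The best linear rate is
$$C_{\rm lin}(\beta,S)=\sup_{0<k\le\beta}\ \tfrac k2\log(1+s_k).$$
With $b_\star=\beta s_\beta/(1+s_\beta)$, the Shannon capacity is [3], [5]
$$C_{\rm opt}(\beta,S)=\tfrac\beta2\log(1+s_\beta)-\tfrac12\log(1-b_\star)-\tfrac12b_\star .\tag{4}$$

### D. An information bound for nonexpansive denoisers

For $\rho\ge0$ and $0\le\delta<1$, define
$$F(\rho,\delta)=\max_{\substack{\alpha,\omega\ge0\\ \alpha^2+\omega^2=\delta/(1-\delta)}}\ \int_0^{\sqrt\rho}\frac{\lambda\,d\lambda}{1+\lambda^2+(\lambda-\alpha)_+^2/\omega^2}.\tag{5}$$
If $\omega=0$, the last term of the denominator is $0$ for $\lambda\le\alpha$ and $+\infty$ otherwise. For $\delta\ge1$, set $F(\rho,\delta)=\frac12\log(1+\rho)$. Formula (5) gives this same value once $\delta/(1-\delta)\ge\rho$. The function $F$ is nondecreasing in both arguments, and it is continuous by dominated convergence.

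**Lemma 1.** *Let $X\in\mathbb R^d$ satisfy $\mathbb E|X|^2\le d$. If some nonexpansive $\eta$ satisfies $\mathbb E|\eta(X+\sigma G)-X|^2\le\delta\sigma^2d$, then*
$$I(X;X+\sigma G)\le d\,F(1/\sigma^2,\delta).$$

The proof is in Appendix A. It shows that good nonexpansive denoising at one noise level forces a small MMSE at every larger noise level, which limits the information that $X$ can carry.

### E. Decoupling of convex detectors

To apply Lemma 1 to (1), we compare the detector output with the output of a Gaussian channel. The next lemma is proved in Appendix B.

**Lemma 2.** *Fix $x$ and a proper closed strongly convex penalty $f$ in (1). Put*
$$\gamma(u)^2=N_0+\frac{|x-u|^2}{M},\qquad \theta=\frac{|y-H\hat u|}{\sqrt M\,\gamma(\hat u)},\qquad z=\hat u+\frac v\theta .$$
*Then $\theta>0$ almost surely, $\hat u=\operatorname{prox}_{f/\theta}(z)$, and $(\theta,z)$ has a density bounded by*
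$$\frac{2M}{\theta}\,\frac{\gamma}{\sqrt{N_0}}\Big(1+\frac{|z-u|^2}{M\gamma^2}\Big)\varphi_\gamma(z-x),\tag{6}$$
*where $u=\operatorname{prox}_{f/\theta}(z)$ and $\gamma=\gamma(u)$.*

## III. Capacity of Convex Data Detection

### A. A converse for all codes and penalties

Define
$$U(\beta,S)=\max_{0\le b\le1}\ \beta\,F\Big(\frac{(1-b)S}{\beta},\frac b\beta\Big).\tag{7}$$
Here $b$ is the share of the decoupled noise variance that is caused by residual interference.

**Theorem 3.** *For all $\beta,S>0$, and for both $C=C_{\rm cvx}$ and $C=C_1$,*
$$C_{\rm lin}(\beta,S)\le C(\beta,S)\le U(\beta,S).$$

The proof is in Appendix C.

### B. Comparison with linear and optimal receivers

The two sides of Theorem 3 stay close, and they meet at low and high SNR. The following result is proved in Appendix D.

**Theorem 4.** *Let $C$ be $C_{\rm cvx}$ or $C_1$. For all $\beta,S>0$:*

1. $C(\beta,S)\le C_{\rm lin}(\beta,eS)$.
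2. $C(\beta,S)-C_{\rm lin}(\beta,S)\le\min\{\beta/(2e),\ 1/2,\ S^3/4\}$.
3. $C(\beta,S)<C_{\rm opt}(\beta,S)$.

*Moreover, for fixed $\beta$ and $S\to\infty$, we have $C-C_{\rm lin}\to0$ and*
$$C(\beta,S)=\begin{cases}\dfrac\beta2\log\dfrac{(1-\beta)S}{\beta}+o(1),&\beta<1,\\[2mm] \dfrac12\big(\log S-\log\log S-1\big)+o(1),&\beta\ge1.\end{cases}\tag{8}$$

For $\beta\ge1$, equations (4) and (8) give
$$C_{\rm opt}-C=\tfrac12\log\log S+\tfrac{\beta-1}{2}\log\tfrac{\beta}{\beta-1}+o(1),$$
where the second term is zero at $\beta=1$. In a square system, convex detection therefore needs $(1+o(1))\log S$ times the power of the optimal receiver.

Note also that (8) does not depend on $\beta$ once $\beta\ge1$. The box relaxation recovers noiseless binary signals for $\beta<2$ [1]. This ability to handle overloaded systems adds nothing to the high-SNR capacity.

### C. Denoisers with slope above one

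The loss in (8) is caused by the slope limit, as the next theorem shows. Its proof is in Appendix E.

**Theorem 5.** *For all $\beta\ge1$, $S\ge e$, and $0\le\varepsilon\le1/e$,*
$$-9\ \le\ C_{1+\varepsilon}(\beta,S)-\tfrac12\log S+\tfrac12\log\log\min\{S,1/\varepsilon\}\ \le\ 7 .$$
*The lower bound is achieved by independent pulse-amplitude modulation (PAM) symbols with antenna-dependent spacings and scalar piecewise-linear denoisers.*

Thus M-LAMA can keep a bounded gap to the Shannon capacity without evaluating transcendental functions. For $\beta\ge1$, it cannot do so with a log-concave prior.

## IV. Numerical Results

The table lists rounded values of the large-system formulas for $\beta=1$. The upper bound is (7) with $F$ replaced by the simpler majorant $F_0$ in (12). No proof depends on these values.

| SNR | $C_{\rm lin}$ | Upper bound on $C_{\rm cvx}$ and $C_1$ | $C_{\rm opt}$ |
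|---|---|---|---|
| $S=4$ | 0.47 | 0.52 | 0.64 |
| $S=1000$ | 2.22 | 2.37 | 2.99 |

At $S=4$, binary symbols with the clipping denoiser of [1] reach the SE fixed point $\sigma^2\approx0.496$ and the rate $0.50$. So the hypercube prior does beat the best linear scheme at this SNR. No other code or log-concave prior can improve on it by more than about $0.02$ nats.

## Appendix A: Proof of Lemma 1

The case $\delta\ge1$ is the Gaussian capacity bound, and the case $X=0$ is trivial. Otherwise, use the inner product $\langle A,B\rangle=\frac1d\mathbb E[A^{\mathsf T}B]$ with norm $\|\cdot\|$. Rescale $X$, $\sigma$, and $\eta$ so that $\|X\|=1$. This keeps $\delta$ and can only decrease $1/\sigma^2$. Now $G$ and $X$ are orthonormal.

Put $Y=X+\sigma G$ and $V=(Y-\eta(Y))/\sigma$. By assumption $\|G-V\|^2\le\delta<1$, so $\langle V,G\rangle>0$. Write
$$V/\langle V,G\rangle=G+\alpha_0X+W,\qquad W\perp G,X .$$
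The squared distance from $G$ to the line spanned by $V$ is $q/(1+q)$, where $q=\alpha_0^2+\|W\|^2$. Hence $q\le\delta/(1-\delta)$. Set $\alpha=(\alpha_0)_+$ and $\omega^2=\delta/(1-\delta)-\alpha^2$, so that $\|W\|\le\omega$.

Fix $0<\lambda<1/\sigma$, and let
$$Z=\lambda X+G,\qquad D=G-\mathbb E[G|Z]=-\lambda(X-\mathbb E[X|Z]),\qquad m=\|D\|^2 .$$
Then $m=\lambda^2\operatorname{mmse}(\lambda^2)$, where $\operatorname{mmse}(s)$ is the MMSE per coordinate of $X$ given $\sqrt sX+G$. We have $\langle D,G\rangle=m$ and $\langle D,Z\rangle=0$, so $\langle D,X\rangle=-m/\lambda$.

Let $(X',G')$ be a conditionally independent copy of $(X,G)$ given $Z$, and define $Y',V'$ from it. Then
$$G-G'=-\lambda(X-X'),\qquad Y-Y'=(1-\sigma\lambda)(X-X').\tag{9}$$
Since $\eta$ is nonexpansive, $(V-V')^{\mathsf T}(Y-Y')\ge0$. By (9), this means $(V-V')^{\mathsf T}(G-G')\le0$. Taking expectations gives $\langle V,D\rangle\le0$, and therefore
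$$-\langle W,D\rangle\ge m(\lambda-\alpha)/\lambda .$$

Let $D_\perp$ be the component of $D$ orthogonal to $G$ and $X$. The Cauchy–Schwarz inequality gives $\omega\|D_\perp\|\ge m(\lambda-\alpha)_+/\lambda$. Also $m=m^2+m^2/\lambda^2+\|D_\perp\|^2$. Combining the two,
$$\operatorname{mmse}(\lambda^2)\le\frac1{1+\lambda^2+(\lambda-\alpha)_+^2/\omega^2}.$$
The numbers $\alpha$ and $\omega$ do not depend on $\lambda$. The lemma follows from the identity $I(X;\sqrt\rho X+G)=\frac d2\int_0^\rho\operatorname{mmse}(s)\,ds$, which holds for every square-integrable $X$ [13]. ∎

## Appendix B: Proof of Lemma 2

Optimality in (1) means $v\in\partial f(\hat u)$. If $y=H\hat u$, then $v=0$, so $\hat u$ is the deterministic minimizer of $f$. The equality $y=H\hat u$ then has probability zero. Hence $\theta>0$ almost surely, and $\hat u=\operatorname{prox}_{f/\theta}(z)$.

*1) Parametrization.* The graph of $\partial f$ is parametrized by $u(w)=\operatorname{prox}_f(w)$ and $v(w)=w-u(w)$, for $w\in\mathbb R^N$. For almost every $w$, the Jacobian $J$ of $u(w)$ exists and is symmetric, with eigenvalues $\mu_i\in[0,1]$. Let
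$$r(w)=y-Hu(w),\qquad \theta(w)=\frac{|r(w)|}{\sqrt M\gamma(u(w))},\qquad \Phi(w)=H^{\mathsf T}r(w)-v(w).$$
The equation $\Phi(w)=a$ is the optimality condition for the penalty $f(u)+a^{\mathsf T}u$. By strong convexity, $\Phi$ is a Lipschitz bijection with a continuous inverse. The detector output corresponds to $\hat w=\Phi^{-1}(0)$.

*2) A Gaussian density.* Fix $w$ and write $\xi=x-u(w)$, $\gamma=\gamma(u(w))$, and $r=H\xi+n\sim\mathcal N(0,\gamma^2I)$. Then $\theta(w)$ has density $c_M\theta^{M-1}e^{-M\theta^2/2}$, where $c_M=2(M/2)^{M/2}/\Gamma(M/2)$.

Given $r$, the rows of $H$ are independent Gaussian vectors with means $r_i\xi/(M\gamma^2)$ and covariance $\Sigma/M$, where
$$\Sigma=I-\frac{\xi\xi^{\mathsf T}}{M\gamma^2},\qquad \Sigma^{-1}=I+\frac{\xi\xi^{\mathsf T}}{MN_0},\qquad \det\Sigma=\frac{N_0}{\gamma^2}.$$
Thus $H^{\mathsf T}r\sim\mathcal N(\theta^2\xi,\theta^2\gamma^2\Sigma)$ given $r$. For $v\in\mathbb R^N$, put $q=v/\theta-\theta\xi$ and $z=u(w)+v/\theta$. Then $z-x=q-(1-\theta)\xi$, and completing the square gives
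$$q^{\mathsf T}\Sigma^{-1}q-|z-x|^2=\frac{(q^{\mathsf T}\xi)^2}{MN_0}+2(1-\theta)q^{\mathsf T}\xi-(1-\theta)^2|\xi|^2\ge-(1-\theta)^2M\gamma^2 .$$
The joint density of $(\theta(w),H^{\mathsf T}r)$ at $(\theta,v)$ is therefore at most
$$c_Me^{M/2}\,\theta^{M-N-1}e^{-M\theta}\frac{\gamma}{\sqrt{N_0}}\,\varphi_\gamma(z-x).\tag{10}$$

*3) The determinant.* Work in an eigenbasis of $J$, and let $H_A$ consist of the columns of $H$ indexed by $A$. By multilinearity,
$$|\det\nabla\Phi|=\det(I-J+H^{\mathsf T}HJ)=\sum_{A\subseteq\{1,\dots,N\}}\det(H_A^{\mathsf T}H_A)\prod_{i\in A}\mu_i\prod_{i\notin A}(1-\mu_i).$$
Condition on $r$ and on $H^{\mathsf T}r=v$, and rotate $\mathbb R^M$ so that $r$ points along the first axis. The first row of $H$ is then $h=v/|r|$. The other rows are i.i.d. $\mathcal N(0,\Sigma/M)$.

Write $(M)_k=M(M-1)\cdots(M-k+1)$. For $1\le|A|=k\le M$, the Cauchy–Binet formula and $\Sigma\preceq I$ give
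$$\mathbb E\det(H_A^{\mathsf T}H_A)=\frac{(M-1)_k}{M^k}\det\Sigma_{AA}+\frac{(M-1)_{k-1}}{M^{k-1}}\,h_A^{\mathsf T}\operatorname{adj}(\Sigma_{AA})h_A\le(1+|h|^2)\frac{(M)_k}{M^k}.$$
The bound also holds for $k=0$, and the determinant vanishes for $k>M$. Since $(M\theta)^{M-k}/(M-k)!\le e^{M\theta}$, we have $(M)_k/M^k\le M!\,M^{-M}e^{M\theta}\theta^{k-M}$. Summing over $A$, the conditional mean of $|\det\nabla\Phi|$ is at most
$$(1+|h|^2)\,M!\,M^{-M}e^{M\theta}\theta^{-M}\det(\theta J+I-J).\tag{11}$$

*4) Change of variables.* Let $g\ge0$ be continuous with compact support in $(0,\infty)\times\mathbb R^N$. Let $\chi_\epsilon$ be the uniform density on the ball of radius $\epsilon$. The area formula and Fubini's theorem give
$$\mathbb E\int g\big(\theta(\Phi^{-1}(a)),\Phi^{-1}(a)\big)\chi_\epsilon(a)\,da=\int\mathbb E\big[g(\theta(w),w)\,\chi_\epsilon(\Phi(w))\,|\det\nabla\Phi(w)|\big]dw .$$
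The bounds (10) and (11) are locally bounded and continuous in $v$. Letting $\epsilon\to0$ shows that $(\theta,\hat w)$ has a density bounded by their product at $v=v(w)$.

For fixed $\theta$, the map $w\mapsto z=u(w)+v(w)/\theta$ is bi-Lipschitz. Its Jacobian determinant is $\theta^{-N}\det(\theta J+I-J)$, which cancels the same factor in the product. Finally, $|h|^2=|z-u|^2/(M\gamma^2)$, and Stirling's bounds give $c_Me^{M/2}M!\,M^{-M}\le eM/\sqrt\pi<2M$. This proves (6). ∎

## Appendix C: Proof of Theorem 3

*1) Lower bounds.* For $C_1$, take $X$ Gaussian with variance $\beta/k$ on a rational fraction $k/\beta$ of its coordinates and zero elsewhere. With linear MMSE denoisers, (2) converges to the fixed point (3). The rate tends to $\frac k2\log(1+s_k)$, which is continuous in $k$.

For $C_{\rm cvx}$, let $x$ be uniform in the ball of radius $\sqrt N$ in the first $N'\sim kM$ coordinates. Its variance per active coordinate is $P=N/(N'+2)$, and its differential entropy is $\frac{N'}2\log(2\pi eP)-o(N)$. Use the penalty $N_0|u|^2/(2P)$, restricted to these coordinates and to $|u|\le R=N^2$. The last constraint is active with exponentially small probability. So the error per active coordinate is $P/(1+s_k)+o(1)$. The Gaussian maximum-entropy bound on $x-\hat u$ now gives $I(x;\hat u)\ge\frac{N'}2\log(1+s_k)-o(N)$.

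*2) Upper bound on $C_1$.* The rate decreases with the noise variance. We may therefore assume that $\sigma:=\sigma_t$ is the smallest of $\sigma_1,\dots,\sigma_t$. If $t=1$, let $\eta\equiv\mathbb EX$. Otherwise let
$$\eta(z)=\mathbb E\,\eta_{t-1}\Big(z+\sqrt{\sigma_{t-1}^2-\sigma^2}\,G'\Big),$$
where $G'$ is standard Gaussian. Averaging does not increase the Lipschitz constant. By Jensen's inequality, the error of $\eta$ at noise level $\sigma$ is at most $\Psi_{t-1}=b\sigma^2/\beta$, where $b=1-N_0/\sigma^2$. Since $1/\sigma^2=(1-b)S/\beta$, Lemma 1 gives $C_1\le U$.

*3) Upper bound on $C_{\rm cvx}$: a typical event.* Let $u_j^*$ minimize $f_j$. Let $\mathcal E$ be the event that $\|H\|_{\rm op}\le M$, $|n|\le M$, and $|y-Hu_j^*|\ge1$ for all $j$. Given $x$, the vector $y-Hu_j^*$ is centered isotropic Gaussian with variance at least $N_0$ per entry. Since $\log R=o(N)$, the probability $\Pr(\mathcal E^c|x)$ is exponentially small, uniformly in $x$.

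The law of $(y,H)$ given $x$ has density at most $e^{|y|^2/(2N_0)}$ relative to the law of $(n,H)$. Hence
$$\Pr(\mathcal E^c)\,I(x;y,H\,|\,\mathcal E^c)\le\mathbb E\Big[1_{\mathcal E^c}\Big(\frac{|y|^2}{2N_0}-\log\Pr(\mathcal E^c|x)\Big)\Big]=O(1).$$
Revealing $1_{\mathcal E}$ costs at most $\log2$. It therefore suffices to bound the mutual information conditional on $\mathcal E$, and we condition on $\mathcal E$ from now on.

Let $r=y-H\hat u$. Strong convexity gives $|\hat u-u_j^*|\le R|v|\le RM|r|$, so
$$1\le|y-Hu_j^*|\le(1+RM^2)|r| .$$
Together with $|\hat u|\le R$, this shows that $\theta\in[R^{-c},R^c]$ and $\gamma(\hat u)\in[\sqrt{N_0},R^c]$, for a constant $c=c(\beta,N_0)$. Also $|z-\hat u|^2/(M\gamma^2)=|v|^2/|r|^2\le M^2$.

*4) Reduction to a Gaussian channel.* Round $\gamma(\hat u)$ up to a point $\sigma$ of the grid $\sqrt{N_0}(1+1/N)^i$, $i\ge0$. There are $R^{O(1)}$ possible values, and $\varphi_\gamma\le e\,\varphi_\sigma$. Put $T=(j,\theta,\sigma)$. The detector output is a function of $(T,z)$.

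Let $\nu$ be the law under which $j$, $\log\theta$, and $\sigma$ are independent and uniform on their ranges. On the event that the tuning rule selects $j$, the pair $(\theta,z)$ equals that of the fixed penalty $f_j$. By Lemma 2, the law of $(T,z)$ given $x$ thus has density at most $e^\Delta$ relative to $\nu(dT)\,\varphi_\sigma(z-x)\,dz$, where $\Delta=O(\log R)=o(N)$. The chain rule for relative entropy yields
$$I(x;T)\le\Delta,\qquad \mathbb E\Delta_T\le\Delta,\qquad\text{where } \Delta_T=\mathbb E\big[D\big(P_{z|x,T}\,\|\,\mathcal N(x,\sigma^2I)\big)\,\big|\,T\big].$$

Now condition on $T$, and let $b=1-N_0/\sigma^2$ and $\eta=\operatorname{prox}_{f_j/\theta}$. Talagrand's inequality [16] states that $W_2^2(P,\mathcal N(x,\sigma^2I))\le2\sigma^2D(P\|\mathcal N(x,\sigma^2I))$ for every law $P$. So we can couple $z$ with $z'=x+\sigma G$ in such a way that $\mathbb E|z-z'|^2\le2\sigma^2\Delta_T$.

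By the definition of $\sigma$, we have $|\eta(z)-x|^2\le Mb\sigma^2$. Since $\eta$ is nonexpansive,
$$\mathbb E|\eta(z')-x|^2\le\delta_T\sigma^2N,\qquad \delta_T=\big(\sqrt{Mb}+\sqrt{2\Delta_T}\big)^2/N .$$
Lemma 1 then gives $I(x;z')\le NF((1-b)/N_0,\delta_T)$.

Let $p$ be the density of $z'$, and let $\iota(x,z)=\log\big(\varphi_\sigma(z-x)/p(z)\big)$. Its gradient in $z$ is $(x-\mathbb E[x|z'=z])/\sigma^2$, whose norm is at most $2\sqrt N/\sigma^2$. Still conditionally on $T$, we obtain
$$I(x;z)\le\mathbb E\,D(P_{z|x}\|p)=\Delta_T+\mathbb E\,\iota(x,z)\le\Delta_T+I(x;z')+2\sqrt{2N\Delta_T/N_0}.$$
The function $F$ is bounded and uniformly continuous on $[0,1/N_0]\times[0,\infty)$, and $\mathbb E\Delta_T=o(N)$. Averaging over $T$ and adding $I(x;T)$ gives $I(x;T,z)\le MU(\beta,S)+o(N)$. ∎

## Appendix D: Proof of Theorem 4

In (7) we may restrict to $b\le\min\{1,\beta\}$, because the objective decreases for $b\ge\beta$. Write $\rho=(1-b)S/\beta$, $\delta=b/\beta$, and $\kappa=\delta/(1-\delta)$. By (3), $s_k\ge(1-k)S/k$. Hence
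$$C_{\rm lin}(\beta,S)\ge C_{\rm zf}(S):=\max_{0\le b\le\min\{1,\beta\}}\ \frac b2\log\Big(1+\frac{(1-b)S}b\Big).$$
The objective here equals $\beta\cdot\frac\delta2\log(1+\rho/\delta)$.

*1) Bounds at every SNR.* The Cauchy–Schwarz inequality gives $\lambda^2\le\kappa\,(1+(\lambda-\alpha)_+^2/\omega^2)$ in (5). Consequently
$$F(\rho,\delta)\le F_0(\rho,\delta):=\frac12\int_0^\rho\min\Big\{\frac1{1+s},\frac\delta s\Big\}\,ds .\tag{12}$$
Replacing $1/(1+s)$ by $1$ shows that $F_0\le\frac\delta2\log(1+e\rho/\delta)$. So $U(\beta,S)\le C_{\rm zf}(eS)$, which proves claim 1.

The integrand in (12) is at least $\delta/(\delta+s)$. Integrating the difference over $(0,\infty)$ gives
$$F(\rho,\delta)-\frac\delta2\log\Big(1+\frac\rho\delta\Big)\le\frac{1-\delta}2\log\frac1{1-\delta}\le\min\Big\{\frac1{2e},\frac\delta2\Big\}.\tag{13}$$
This proves the first two bounds in claim 2.

Let $g(b)=\beta F_0(\rho,\delta)$. At $b=b_\star$ we have $\rho=\kappa=s_\beta$. For $b\ge b_\star$ we have $g(b)\le g(b_\star)=\frac\beta2\log(1+s_\beta)\le C_{\rm lin}$. For $0<b<b_\star$,
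$$-2g'(b)=\frac b{1-b}-\log\frac\rho\kappa,\qquad \frac\rho\kappa=\frac{(1-b)(\beta-b)S}{\beta b}\ge\frac{b_\star}b>1 .$$
Therefore $\max g<g(b_\star)+\frac12\int_0^{b_\star}\frac{b\,db}{1-b}=C_{\rm opt}$, which is claim 3.

Further, $b_\star\le b_\star/(1-b_\star)=S/(1+s_\beta)\le S$. It follows that $-2g'(b)\le S-(b_\star-b)/S$. Integration gives $g(b)-g(b_\star)\le S^3/4$, which completes claim 2.

*2) The high-SNR limit of $F$.* We claim that
$$\lim_{\rho\to\infty}\ \sup_{0<\delta\le1}\Big[F(\rho,\delta)-\frac\delta2\log\Big(1+\frac\rho\delta\Big)\Big]=0 .\tag{14}$$
The middle term of (13) vanishes as $\delta\to0$ and as $\delta\to1$. So it suffices to treat $\delta$ in a compact subset of $(0,1)$.

Substitute $\alpha=a\sqrt\kappa$ and $\lambda=u\sqrt\kappa$ in (5). By continuity we may take $a<1$. The integral becomes
$$\int_0^{\sqrt{\rho/\kappa}}\frac{\kappa u\,du}{A+\kappa u^2},\qquad A=1+\frac{(u-a)_+^2}{1-a^2}.$$
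For $a=0$ we have $A=B:=1+u^2$, and the integral equals $\frac\delta2\log(1+\rho/\delta)$. For general $a$, the integrand differs from that of $a=0$ by
$$\psi(u)=\frac{\kappa u\,(B-A)}{(A+\kappa u^2)(B+\kappa u^2)} .$$

For all $u$ we have $B-A\le2au$, and the denominator is at least $\kappa u^2B$. So $\psi(u)\le2a/(1+u^2)$.

For $u\ge4/a$ we have $A-B=(a^2B-2au)/(1-a^2)\ge a^2B/2$ and $u^2\le B\le2u^2$. Since $\psi$ decreases in $A$,
$$\psi(u)\le-\frac{a^2\kappa}{2u(3+\kappa)(2+\kappa)}\le-\frac{a^2\delta(1-\delta)}{12u}.$$

The integral of $\psi$ is thus at most
$$\pi a-\frac{a^2\delta(1-\delta)}{12}\Big(\log\frac{a\sqrt{\rho/\kappa}}4\Big)_+ .$$
Fix $a_0>0$. This expression is at most $\pi a_0$ for $a\le a_0$. It is negative for all $a>a_0$ once $\rho$ is large. This proves (14).

*3) The high-SNR limit of $U$.* By (14), the terms in (7) with $(1-b)S\ge\sqrt S$ are at most $C_{\rm zf}(S)+o(1)$. For $\beta<1$ and large $S$, there are no other terms. For $\beta\ge1$, the other terms are at most $\frac14\log S+O(1)$ by (13). It remains to evaluate $C_{\rm zf}$.

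If $\beta<1$ and $S$ is large, the objective of $C_{\rm zf}$ increases on $(0,\beta]$. Its value at $b=\beta$ is the first line of (8).

If $\beta\ge1$, put $p=1-b$. The choice $p=1/\log S$ attains the second line of (8). Twice the objective is at most $\min\{pS,\ b\log(1+S)+1/e\}$, so any maximizer has $p\to0$ and $pS\to\infty$. For such $p$, twice the objective equals
$$\log S+\log p-p\log S+o(1)\le\log S-\log\log S-1+o(1).$$

In both cases $U\le C_{\rm zf}+o(1)$, and Theorem 3 completes the proof. ∎

## Appendix E: Proof of Theorem 5

Let $\ell=\log\min\{S,1/\varepsilon\}\ge1$.

*1) Converse.* As in part 2 of Appendix C, assume that $\sigma=\sigma_t$ is the smallest noise level so far, and put $b=1-N_0/\sigma^2$. There is then a $(1+\varepsilon)$-Lipschitz $\eta$ with error at most $b\sigma^2/\beta$ at level $\sigma$.

For $0<\tau<1$, let $E(\tau)$ be the MMSE per coordinate at noise level $\sigma/\tau$. Put $m(\tau)=\beta\tau^2E(\tau)/\sigma^2$. By the I-MMSE identity, the rate equals $\int_0^1m(\tau)\,d\tau/\tau$. We bound $m$ in three ways.

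- Since $E(\tau)\le1$, we have $m(\tau)\le Q\tau^2$, where $Q=(1-b)S$.
- We have $m(\tau)\le1$. If $\sigma/\tau\ge\sigma_1$, this follows from $E(\tau)\le\Psi_0\le\sigma_1^2/\beta$. Otherwise $\sigma_{i+1}\le\sigma/\tau<\sigma_i$ for some $i<t$, and $E(\tau)\le\Psi_i\le\sigma_{i+1}^2/\beta$.
- We have $m(\tau)\le b+6\varepsilon/\tau$. For $\tau<2\varepsilon$ this follows from the previous bound. For $\tau\ge2\varepsilon$, apply (9) with $\lambda=\tau/\sigma$ to get $\|\eta(Y)-\mathbb E[\eta(Y)|Z]\|\le(1+\varepsilon)(1-\tau)\sqrt{E(\tau)}$. The triangle inequality then gives $(\tau-\varepsilon)\sqrt{E(\tau)}\le\|\eta(Y)-X\|$. Hence $m(\tau)\le b(1-\varepsilon/\tau)^{-2}\le b+6\varepsilon/\tau$.

If $Q<\sqrt S$, the first two bounds limit the rate to $\frac12+\frac14\log S$. This is at most $\frac12+\frac12\log(S/\ell)$, because $\ell\le\sqrt S$.

If $Q\ge\sqrt S$, split the integral at $Q^{-1/2}$ and at $\tau_0=\max\{\varepsilon,Q^{-1/2}\}\le e^{-\ell/4}$. The rate is at most
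$$\tfrac12+\log(\tau_0\sqrt Q)+b\log\tfrac1{\tau_0}+6\ \le\ \tfrac{13}2+\tfrac12\log S+\tfrac12\log(1-b)-\tfrac{(1-b)\ell}4 .$$
Maximizing over $1-b>0$ gives a value below $\frac12\log(S/\ell)+7$.

*2) Construction.* Activate a rational fraction $k/\beta$ of the coordinates, with $k\le1$ arbitrarily close to $1$. The other coordinates send zero and are denoised to zero. Each active coordinate may use power $\beta$. After rescaling, its power limit is $1$ and $N_0=1/S$.

By *PAM with spacing $a$* we mean the uniform law on the $\lceil1/a\rceil$ points $0,a,2a,\dots$ in $[0,1)$. Its *staircase denoiser* maps every input within distance $w=a\varepsilon/(2+2\varepsilon)$ of a point to that point. It is linear between these plateaus and constant beyond the extreme points. Its slope is at most $1+\varepsilon$.

Put $K=12e^\ell$. We claim that the staircase has error at most $\sigma^2/2$ whenever $\sigma^2\ge N_0$ and $a\ge K\sigma$.

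- If $\varepsilon\ge1/S$, then $w\ge4\sigma$. The error is at most $(1+\varepsilon)^2\sigma^2\,\mathbb E[G^21_{|G|>4}]\le\frac38\sigma^2$.
- If $\varepsilon<1/S$, then $a>1$. The constellation is a single point, and the error is zero.

Let $p=1/\lceil\ell\rceil$ and $\bar\sigma^2=8N_0/p$, and choose $i_0\ge1$ with $2^{i_0}\bar\sigma\ge2$. For $i=1,\dots,i_0$, class $i$ contains a fraction $p2^{-i}$ of the active coordinates and uses spacing $K2^i\bar\sigma$. The remaining active coordinates use spacing $\bar\sigma$. All symbols are independent, and $\sigma_1\le2$.

Whenever $2^{i-1}\bar\sigma<\sigma_t\le2^i\bar\sigma$, apply the staircase to class $i$ and the identity to the other active coordinates. By (2),
$$\sigma_{t+1}^2\le N_0+\sigma_t^2\big(1-p2^{-i-1}\big)\le\sigma_t^2+N_0-2^iN_0\le\sigma_t^2-N_0 .$$
So $\sigma_t\le\bar\sigma$ after finitely many iterations.

At that point, every spacing satisfies $a\ge\sigma_t$. A symbol is determined by its noisy version together with the integer nearest to $\sigma_tG/a$. This integer has second moment at most $9/4$, so its entropy is at most $\frac12\log\big(2\pi e(\frac94+\frac1{12})\big)<2$. Each symbol therefore carries at least $\log(1/a)-2$ nats. The average over the active coordinates is at least
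$$\log\frac1{\bar\sigma}-\sum_{i\ge1}p2^{-i}\log(K2^i)-2\ \ge\ \frac12\log\frac S{16\ell}-(1+\log48)-2\ >\ \frac12\log\frac S\ell-8.3 .$$
The rate is $k$ times this average. Taking $k$ close enough to $1$ proves the lower bound. ∎
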